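# A HAUTUS TEST FOR CONVEX PROCESSES IN BANACH SPACES, WITH CONTROLLABILITY RADII IN HILBERT AND EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

□ *Let $F$ be a closed convex process on a real Banach space. We prove that $\dot x\in F(x)$ is exactly controllable, by trajectories with bounded velocity, if and only if $F$ is nonempty-valued everywhere, $F-\lambda I$ is surjective for every real $\lambda$, and the range of $F-\lambda I$ spans the complexified space for every complex $\lambda$. Neither interior points nor reflexivity are needed. In Hilbert spaces we deduce a formula for the distance to uncontrollability in the truncated Pompeiu–Hausdorff metric, and in finite dimension we construct a nearest uncontrollable process. This solves a problem of Henrion and Seeger. In Euclidean spaces, controllability also survives all nonconvex, time-dependent Carathéodory perturbations of gain less than $c\sigma^{5/2}$. Here $\sigma$ is the margin by which $F$ passes the test, and $c$ depends only on the norm of $F$. Among dimension-free bounds, the exponent $5/2$ is optimal.*

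**Keywords** Controllability; Convex processes; Distance to uncontrollability; Hautus test; Nonconvex perturbations.

**AMS Subject Classification** 34A60; 47H04; 93B05; 93B35.

## 1. INTRODUCTION

Convex processes are the first-order models of control systems with one-sided constraints. Let $X\ne\{0\}$ be a real Banach space. We write $|\cdot|$ for norms and $\mathbb B$ for closed unit balls, and we put $|(x,v)|^2=|x|^2+|v|^2$. Two classes of multivalued maps will be considered:

$$\mathscr C(X)=\{F:X\rightrightarrows X\mid \operatorname{gr}F\text{ is closed, convex, and contains }(0,0)\},$$
$$\mathscr F(X)=\{F\in\mathscr C(X)\mid \operatorname{gr}F\text{ is a cone}\}.$$

The members of $\mathscr F(X)$ are the closed convex processes. A process is strict if its domain $D(F)$ equals $X$. Its norm $\|F\|=\sup_{|x|\le1}\operatorname{dist}[0,F(x)]$ is then finite.

A trajectory of $F$ on $[0,T]$ is a primitive $x$ of a function $\dot x\in L^\infty(0,T;X)$ such that $\dot x(t)\in F(x(t))$ a.e. Let $\operatorname{Reach}(F)$ be the set of endpoints of trajectories starting at the origin, the horizon $T$ being free. We call $F\in\mathscr C(X)$ *controllable* if $\operatorname{Reach}(F)$ is absorbing. For a process, this means $\operatorname{Reach}(F)=X$.

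In finite dimension, controllability is a spectral property. This was shown by Hautus [6] for linear systems, by Brammer [2] for positive controls, and by Aubin, Frankowska, and Olech [1] for convex processes. Recent discrete-time developments can be found in [4]. In infinite dimension, unconstrained linear systems with bounded coefficients are well understood [10, 17]. Constrained systems were studied by Korobov and Son [11] and by Tuan [18], among others. The spectral criteria known to us in that setting need interior points in the control set, or in a cone built from it, so that a theorem of Krein–Rutman type can supply an eigenvector. Already the positive cone of $L^2(0,1)$ has no such points. Our first question is therefore:

$$\text{is there a spectral test valid for every closed convex process on every Banach space?}$$

The second question concerns robustness. Consider the truncated Pompeiu–Hausdorff metric

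$$\delta(F,G)=\operatorname{haus}[(\operatorname{gr}F)\cap\mathbb B,(\operatorname{gr}G)\cap\mathbb B]$$

and, for $F\in\mathscr F(X)$, the number

$$\rho(F)=\inf\{\delta(F,G)\mid G\in\mathscr F(X)\text{ is uncontrollable}\}.$$

Henrion and Seeger [8] proved by compactness that $\rho(F)>0$ for every controllable process on $\mathbb R^n$. They left open the estimation of $\rho(F)$ and the construction of a nearest uncontrollable process. The radii studied in [7, 16] concern perturbations of the linear data of a system. It is also shown in [8] that the uniform boundedness principle underlying that proof fails without convexity. So we ask:

$$\text{how large a perturbation, convex or not, can a controllable process withstand?}$$

Both answers rest on a spectral quantity $\sigma(F)$, introduced in Section 2. Theorem 4.2 gives the test in arbitrary Banach spaces, for all maps in $\mathscr C(X)$. Theorem 5.4 computes $\rho(F)$ in Hilbert spaces and provides a nearest uncontrollable process in finite dimension. Theorem 6.2 determines, for strict processes on $\mathbb R^n$, the radius for nonconvex time-dependent perturbations. It also bounds that radius from below by $c\,\sigma(F)^{5/2}$, with $c$ depending only on $\|F\|$. Example 6.3 shows that no smaller exponent works in all dimensions.

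## 2. HOW SHOULD CONTROLLABILITY BE MEASURED?

Let $Y=X^*$ and $F\in\mathscr C(X)$. For $z=(q,r)\in Y\times Y$, put

$$h(z)=h_F(z)=\sup\{\langle q,v\rangle+\langle r,x\rangle\mid (x,v)\in(\operatorname{gr}F)\cap\mathbb B\}.$$

This function is sublinear and satisfies $0\le h(z)\le|z|$. In particular, it is 1-Lipschitz. By convexity of the graph,

$$\langle q,v\rangle+\langle r,x\rangle\le\max\{1,|(x,v)|\}\,h(q,r)\quad\forall(x,v)\in\operatorname{gr}F.\tag{2.1}$$

We equip complexifications with the norm $|z|=\max_\theta|\operatorname{Re}(e^{i\theta}z)|$. In the Hilbert case it differs from the Hermitian norm by a factor of at most $\sqrt2$. Likewise,

$$H(z)=\max_{\theta\in\mathbb R}h(\operatorname{Re}(e^{i\theta}z))$$

is a complex seminorm on $(Y\times Y)_{\mathbb C}$, and $H(z)\le|z|$.

**Definition 2.1.** The Hautus constant $\sigma(F)$ is the largest $\sigma\in[0,1]$ such that

$$h(q,\lambda q)\ge\sigma|(q,\lambda q)|\quad\forall\lambda\in\mathbb R,\ q\in Y,\tag{2.2}$$
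$$H(q,\lambda q)\ge\sigma|(q,\lambda q)|\quad\forall\lambda\in\mathbb C,\ q\in Y_{\mathbb C}.\tag{2.3}$$

For real $\lambda$, (2.3) follows from (2.2). For the linear system $F(x)=Ax+\operatorname{Im}B$ on $\mathbb R^n$, the equality $H(q,\lambda q)=0$ says that $A^Tq=-\lambda q$ and $B^Tq=0$. This explains the name.

Since $|h_F(z)-h_G(z)|\le\delta(F,G)|z|$, one has

$$|\sigma(F)-\sigma(G)|\le\delta(F,G).\tag{2.4}$$

We shall also use a constant $M\ge1$ such that $|r|\le Mh(0,r)$ for all $r$, and hence

$$|r|\le M\big(|q|+h(q,r)\big)\quad\forall q,r\in Y.\tag{2.5}$$

If $\sigma(F)>0$, letting $\lambda\to\infty$ in (2.2) shows that $M=1/\sigma(F)$ will do. For a strict process one may take $M=(1+\|F\|^2)^{1/2}$.

## 3. FROM THE HAUTUS CONSTANT TO OBSERVABILITY

In this section $s\in\{1,2\}$, and $\|\cdot\|$ is the $L^s$ norm in the time variable. An *arc* is a primitive of a function that is locally in $L^s$, in the sense of Bochner.

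### 3.1. An Estimate on the Real Line

The next proposition is the core of the paper. Its starting point is the observation, familiar from Brammer's theorem, that a nonnegative function with mean zero vanishes. We make it quantitative: (2.2) bounds local means, positivity turns this into a bound on local oscillations, and (2.3) is then applied one frequency band at a time.

**Proposition 3.1.** *Let $F\in\mathscr C(X)$ and $0<\sigma\le\sigma(F)$, and let $M\ge1$ satisfy* (2.5)*. Then*

$$\beta\|p\|\le\|h(p,\dot p+\gamma p)\|\tag{3.1}$$

*for all $\gamma\in\mathbb R$ and all compactly supported arcs $p:\mathbb R\to Y$, with $\beta=c\sigma^3/M$. If $X$ is a Hilbert space and $s=2$, one may take $\beta=c\sigma^{5/2}/\sqrt M$. Here $c\in(0,1]$ is an absolute constant.*

*Proof.* The letter $C$ denotes absolute constants. Put $z=(p,\dot p+\gamma p)$ and $R=\|h(z)\|$. For $\gamma\neq0$, the arc $p$ is the convolution of $\dot p+\gamma p$ with a one-sided exponential of $L^1$ norm $1/|\gamma|$. Together with (2.5), this gives

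$$|\gamma|\,\|p\|\le\|\dot p+\gamma p\|\le M\|p\|+MR.$$

If $|\gamma|\ge2M$, then $\|p\|\le R$ and we are done. So assume $|\gamma|\le2M$, in which case

$$\|\dot p\|\le3M\|p\|+MR.\tag{3.2}$$

*Step 1: averaging kernels.* Write $f_b(t)=bf(bt)$, and let $k(t)=1/(1+t^2)$. The spectrum of a function is the support of its Fourier transform. Fix a real Schwartz function $\psi$ with spectrum in $[-2,2]$ and with $\hat\psi=1$ on $[-1,1]$. Let $b=c_0\sigma$, where $c_0\le1$ is a small absolute constant. Let $\mathcal A$ be the set of continuous real functions $\varphi$ with spectrum in $[-b,b]$ and with $|\varphi|\le k_b$.

We use the elementary bounds

$$\frac{k(t)}{2(1+u^2)}\le k(t-u)\le2(1+u^2)k(t).$$

Each $\varphi\in\mathcal A$ equals $\varphi*\psi_b$, so $|\varphi'|\le b(k*|\psi'|)_b\le Cbk_b$. Thus

$$\varphi\in\mathcal A\ \Longrightarrow\ \varphi'\in Cb\,\mathcal A.\tag{3.3}$$

By the same bounds, a suitable constant multiple $\Phi$ of $(k*\psi(\cdot/4)^2)_b$ satisfies $\Phi\ge k_b$ and $\Phi\in C\mathcal A$.

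*Step 2: local means.* Let $S=\sup_{\varphi\in\mathcal A}\|\varphi*(p,\gamma p)\|$, which is finite. For $\varphi\in\mathcal A$, both functions $f=\Phi\pm\varphi$ are nonnegative and belong to $C\mathcal A$. Moreover,

$$f*z=f*(p,\gamma p)+(0,f'*p).$$

By (2.2) with $\lambda=\gamma$ and Jensen's inequality, we have pointwise

$$\sigma|f*(p,\gamma p)|\le h(f*z)+|f'*p|\le f*h(z)+|f'*p|.$$

Take norms, and use Young's inequality and (3.3). As $\varphi$ is half the difference of the two functions $f$, we get $\sigma S\le CR+CbS$. For small $c_0$ this yields $S\le CR/\sigma$, and therefore

$$\|\Phi*z\|\le CR/\sigma.\tag{3.4}$$

*Step 3: local oscillations.* Let $f$ be a continuous complex function with $|f|\le k_b$, and put $f^\theta=\operatorname{Re}(e^{i\theta}f)$. Since $0\le\Phi+f^\theta\le2\Phi$,

$$h(f^\theta*z)\le h\big((\Phi+f^\theta)*z\big)+|\Phi*z|\le2\Phi*h(z)+|\Phi*z|.$$

The right-hand side does not depend on $\theta$. By (3.4),

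$$\|H(f*z)\|\le CR/\sigma.\tag{3.5}$$

*Step 4: one frequency band.* Fix a Schwartz function $\chi$ with spectrum in $[-1,1]$ and with $\sum_{j\in\mathbb Z}\hat\chi(\cdot-j)=1$. Put $\chi^j(t)=e^{ijbt}\chi_b(t)$ and $p_j=\chi^j*p$. Then $|\chi^j|\le Ck_b$ and $\chi^j*z=(p_j,\dot p_j+\gamma p_j)$.

Differentiating the identity $p_j=p_j*(e^{ijb\,\cdot}\psi_b)$ gives $\|\dot p_j-ijbp_j\|\le Cb\|p_j\|$. Hence (2.3), with $\lambda=\gamma+ijb$, implies

$$\sigma\|p_j\|\le\|H(\chi^j*z)\|+Cb\|p_j\|.$$

For small $c_0$, we conclude from (3.5) that $\|p_j\|\le CR/\sigma^2$ for every $j$.

*Step 5: summation.* Let $a$ be a sufficiently large absolute multiple of $M$. By (3.2),

$$\|p-\psi_a*p\|\le C\|\dot p\|/a\le\tfrac12\|p\|+R.$$

Also $\psi_a*p=\psi_a*\sum_{j\in\mathcal J}p_j$, where $\mathcal J=\{j:|j|\le1+2a/b\}$ has at most $CM/\sigma$ elements. Consequently,

$$\|p\|\le C\Big\|\sum_{j\in\mathcal J}p_j\Big\|+2R.$$

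The triangle inequality gives $\|p\|\le CM\sigma^{-3}R$. In the Hilbert case with $s=2$, the functions $p_j$ and $p_l$ are orthogonal for the Hermitian inner product when $|j-l|\ge2$. The bound then improves to $C(M/\sigma)^{1/2}\sigma^{-2}R$. □

### 3.2. An Estimate on Bounded Intervals

Passing from frequency estimates to observability by localizing in time is a known device for conservative linear systems [3, 14]. Our arcs may grow exponentially, so we use Gaussian weights of Carleman type. For $\varepsilon\ge0$, write

$$h_\varepsilon(q,r)=\max\{h(q,r)-\varepsilon|q|,0\}.$$

**Lemma 3.2.** *Let $M\ge1$, and let $h:Y\times Y\to[0,\infty)$ be any sublinear function satisfying* (2.5) *and $h(q,r)\le M|q|+|r|$. Assume that* (3.1) *holds, for all $\gamma$ and all compactly supported arcs, with some $\beta\in(0,M]$. Let $0\le\varepsilon<\beta$ and $\Delta=\min\{1,\beta-\varepsilon\}$. There is a constant $C_M$, depending only on $M$, such that for $T\ge C_M\Delta^{-2}$ and $\Gamma=e^{C_MT}$,*

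$$\max_{[0,T]}|p|+\|\dot p\|\le\Gamma\,\|h_\varepsilon(p,\dot p)\|\quad\text{for all arcs }p\text{ on }[0,T].\tag{3.6}$$

*Proof.* Put $\kappa=\Delta^2/16$ and $W(t)=e^{-\kappa t^2/2}$. First let $p$ be a compactly supported arc on $\mathbb R$. For $\tau\in\mathbb R$, the function $f(t)=W(t)W(t-\tau)$ satisfies $\dot f+\kappa\tau f=-2\kappa(t-\tau)f$. Applying (3.1) to $fp$ with $\gamma=\kappa\tau$, we obtain

$$\beta\|fp\|\le\|fh(p,\dot p)\|+2\kappa\|(t-\tau)fp\|.$$

Take the $L^s$ norm with respect to $\tau$ and use Fubini's theorem. Since $\|tW\|\le\kappa^{-1/2}\|W\|$ and $\beta-2\sqrt\kappa\ge\varepsilon+\Delta/2$, the result is

$$(\varepsilon+\Delta/2)\|Wp\|\le\|Wh(p,\dot p)\|.\tag{3.7}$$

Now, after a translation, let $p$ be an arc on $[-L,L]$, where $L=T/2\ge1$. Put $m=\max|p|$ and $R=\|h_\varepsilon(p,\dot p)\|$. Extend $p$ to a compactly supported arc by joining it affinely to zero on two adjacent unit intervals. On these intervals $h(p,\dot p)\le2Mm$, so (3.7) gives

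$$\tfrac\Delta2\|Wp\|_{L^s(-L,L)}\le R+4MmW(L).$$

As $W\ge1/2$ on $[0,1]$, it follows that $\min_{[0,1]}|p|\le(4/\Delta)(R+4MmW(L))$. By (2.5),

$$|\dot p|\le2M^2|p|+Mh_\varepsilon(p,\dot p).\tag{3.8}$$

Gronwall's inequality now yields

$$m\le e^{4M^2L}\Big[\Big(\frac4\Delta+2ML\Big)R+\frac{16M}\Delta e^{-\Delta^2L^2/32}\,m\Big].$$

When $L\Delta^2$ exceeds a constant depending only on $M$, we have $1/\Delta\le L$, and the coefficient of $m$ on the right is at most $1/2$. This bounds $m$ as required, and (3.8) bounds $\|\dot p\|$. □

## 4. THE HAUTUS TEST IN BANACH SPACES

We recall a standard form of the convex open mapping theorem (cf. [15]).

**Lemma 4.1.** *Let $\Lambda:U\to V$ be a bounded linear map between Banach spaces, and let $Q\subset U$ be a closed bounded convex set containing $0$. If $\operatorname{cl}\Lambda(Q)\supset a\mathbb B$ with $a>0$, then $\Lambda(Q)\supset(a/2)\mathbb B$.*

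*Proof.* Given $y\in a\mathbb B$, successive approximation produces $w_j\in Q$ with $y=\sum_{j\ge0}2^{-j}\Lambda w_j$. The point $\sum_{j\ge0}2^{-j-1}w_j$ lies in $Q$ and is mapped to $y/2$. □

By separation, the hypothesis holds as soon as $\sup_{w\in Q}\langle y^*,\Lambda w\rangle\ge a|y^*|$ for all $y^*\in V^*$. We can now prove the main result.

**Theorem 4.2.** *Let $X$ be a real Banach space and $F\in\mathscr C(X)$. The following statements are equivalent.*

(a) *$F$ is controllable.*

(b) *The domain $D(F)$ is absorbing. The set $\{v-\lambda x\mid(x,v)\in\operatorname{gr}F\}$ is absorbing in $X$ for every $\lambda\in\mathbb R$, and its complex linear span, without closure, is $X_{\mathbb C}$ for every $\lambda\in\mathbb C$.*

(c) *$\sigma(F)>0$.*

(d) *There are $T,\eta>0$ such that any two points of $\eta\mathbb B$ can be joined by a trajectory on $[0,T]$ with $|(x,\dot x)|\le1$ a.e.*

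*Moreover, $T$ and $\eta$ can be chosen to depend only on a positive lower bound for $\sigma(F)$.*

*Proof.* (a)⇒(b). Let $x$ be a trajectory on $[-T,0]$ from $0$ to $\xi$. By (2.1) and the continuity of $x$, there is $C_\xi$ with $\langle r,\xi\rangle\le C_\xi h(0,r)$ for all $r$. Such points $\xi$ form an absorbing set, so $\{r\mid h(0,r)\le1\}$ is bounded by the Banach–Steinhaus theorem. Lemma 4.1, applied to the projection $(x,v)\mapsto x$, shows that $D(F)$ contains a ball about the origin.

Next, put

$$(\bar x,\bar v)=\int_{-T}^0e^{-\lambda t}(x(t),\dot x(t))\,dt.$$

Integration by parts gives $\bar v-\lambda\bar x=\xi$. For real $\lambda$, the pair $(\bar x,\bar v)$ is a positive multiple of a point of $\operatorname{gr}F$. For complex $\lambda$, it lies in the complex span of $\operatorname{gr}F$, because $e^{-\lambda t}$ is a linear combination of four nonnegative functions. This proves (b).

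(b)⇒(c). Let $(\alpha_1,\alpha_2)$ be a unit vector of $\mathbb R^2$. The vectors $\alpha_1v+\alpha_2x$, with $(x,v)\in\operatorname{gr}F$, form an absorbing set. By (2.1), each $\xi\in X$ therefore admits a bound

$$\langle q,\xi\rangle\le C_\xi h(\alpha_1q,\alpha_2q)\quad\forall q\in Y.$$

The Banach–Steinhaus theorem gives $\inf_{|q|=1}h(\alpha_1q,\alpha_2q)>0$. This infimum is continuous in $(\alpha_1,\alpha_2)$, so it has a positive minimum on the unit circle. Thus (2.2) holds with some $\sigma>0$.

For a unit vector of $\mathbb C^2$, each $\xi\in X$ is a finite complex combination of vectors $\alpha_1v+\alpha_2x$. Applying (2.1) to real parts, we get $|\langle q,\xi\rangle|\le C_\xi H(\alpha_1q,\alpha_2q)$ for $q\in Y_{\mathbb C}$. The same argument proves (2.3).

(c)⇒(d). Let $0<\sigma\le\sigma(F)$. Use Proposition 3.1 and Lemma 3.2 with $s=1$, $M=1/\sigma$, and $\varepsilon=0$. They provide $T$ and $\Gamma$, depending only on $\sigma$, such that every arc satisfies

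$$|p(T)|+\|\dot p\|_{L^1}\le\Gamma\int_0^Th(p,\dot p)\,dt.\tag{4.1}$$

We dualize on step functions, which avoids any assumption on $X$. Let $\mathcal S_n$ be the space of functions $[0,T)\to X$ that are constant on each of the $2^n$ dyadic subintervals. Let $\mathcal S$ be the uniform closure of $\bigcup_n\mathcal S_n$. Give $V=\mathcal S\times X$ the maximum norm, and put $V_n=\mathcal S_n\times X$. Let $Q$ be the set of pairs $(x,v)\in\mathcal S^2$ with values in $(\operatorname{gr}F)\cap\mathbb B$, and put $Q_n=Q\cap\mathcal S_n^2$. Define $\Lambda:\mathcal S^2\to V$ by

$$\Lambda(x,v)=\Big(x-\int_0^{\cdot}v\,dt,\ \int_0^Tv\,dt\Big).$$

Averaging the first component over the $2^n$ subintervals gives a map $\Lambda_n$ into $V_n$. On $Q_n$, it differs from $\Lambda$ by at most $2^{-n}T$.

A continuous linear functional on $V_n$ is represented by a $Y$-valued step function $r$ and a vector $q\in Y$. Its norm is $\|r\|_{L^1}+|q|$. Put $p(t)=q-\int_t^Tr$, and let $\bar p$ be the step function formed by the averages of $p$. For $(x,v)\in Q_n$, the value of the functional at $\Lambda_n(x,v)$ is

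$$\int_0^T\big(\langle\bar p,v\rangle+\langle\dot p,x\rangle\big)\,dt.$$

By (4.1), its supremum over $Q_n$ satisfies

$$\int_0^Th(\bar p,\dot p)\,dt\ge\int_0^Th(p,\dot p)\,dt-2^{-n}T\|r\|_{L^1}\ge\Big(\frac1\Gamma-2^{-n}T\Big)\big(\|r\|_{L^1}+|q|\big).$$

For large $n$, the set $\operatorname{cl}\Lambda_n(Q_n)$ thus contains the ball of radius $1/(2\Gamma)$ in $V_n$. The spaces $V_n$ increase and have dense union, so $\operatorname{cl}\Lambda(Q)$ contains the corresponding ball in $V$.

By Lemma 4.1, the equation $\Lambda(x,v)=(\xi_0,\xi_1-\xi_0)$ has a solution in $Q$ whenever $|\xi_0|,|\xi_1|\le\eta:=1/(8\Gamma)$. This solution is a trajectory from $\xi_0$ to $\xi_1$.

The implication (d)⇒(a) is immediate. □

**Remark 4.3.** For processes on $\mathbb R^n$, admitting all absolutely continuous trajectories, as in [1, 8], does not change the notion of controllability. If such trajectories reach every point, then $D(F)$ is convex and dense, hence equal to $\mathbb R^n$. The rest of the proof of (a)⇒(b) is unchanged.

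Two consequences are worth stating. The first is a rewriting of (b).

**Corollary 4.4.** *Let $A$ be a bounded operator on $X$, and let $\Omega\subset X$ be a closed convex set containing $0$. The reachable set of $\dot x\in Ax+\Omega$ is a neighborhood of the origin if and only if*

$$(A-\lambda I)X+\mathbb R_+\Omega=X\quad\forall\lambda\in\mathbb R,$$
$$(A-\lambda I)X_{\mathbb C}+\operatorname{span}_{\mathbb C}\Omega=X_{\mathbb C}\quad\forall\lambda\in\mathbb C.$$

The second follows from (2.4). It extends [8, Corollary 6.5] to Banach spaces, in a uniform form.

**Corollary 4.5.** *If $F\in\mathscr C(X)$ is controllable, then all $G\in\mathscr C(X)$ with $\delta(F,G)\le\sigma(F)/2$ satisfy Theorem 4.2(d) with the same $T$ and $\eta$.*

## 5. THE DISTANCE TO UNCONTROLLABILITY

In this section $X=Y$ is a Hilbert space, $F\in\mathscr F(X)$, and $K=\operatorname{gr}F$. Write $(q,r)^\sharp=(r,q)$, and let $\Pi_K$ be the metric projection onto $K$. Moreau's decomposition gives $h(z)=|\Pi_Kz^\sharp|$.

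**Definition 5.1.** A *mode* is a subset $E$ of $X\times X$ of one of two types:

- a ray $\mathbb R_+(\alpha_1q,\alpha_2q)$, where $q\in X\setminus\{0\}$ and $(\alpha_1,\alpha_2)\in\mathbb R^2\setminus\{0\}$;
- a plane $\{\operatorname{Re}[\zeta(q,\lambda q)]\mid\zeta\in\mathbb C\}$, where $q\in X_{\mathbb C}\setminus\{0\}$ and $\lambda\in\mathbb C\setminus\mathbb R$.

We put

$$\mu_F(E)=\max\{h(z)\mid z\in E,\ |z|=1\},\qquad\mu(F)=\inf_{E\text{ a mode}}\mu_F(E).$$

The two types parallel the rank-one and rank-two perturbations that occur for real linear systems [19].

**Lemma 5.2.** *One has $\frac13\mu(F)^{3/2}\le\sigma(F)\le\mu(F)$.*

*Proof.* On modal rays, $h\ge\sigma(F)|\cdot|$ by (2.2) and continuity. If $z=(q,\lambda q)$ generates a modal plane $E$, then $\sigma(F)|z|\le H(z)\le\mu_F(E)|z|$. This proves the second inequality.

Put $\mu=\mu(F)$. Inequality (2.2) holds with the constant $\mu$, so it remains to consider $z=(q,\lambda q)$ with $\lambda\notin\mathbb R$ and $|z|=1$. After multiplying $z$ by a phase, we have $z=a+ib$ with $a\perp b$, $|a|=1$, and $\tau:=|b|\le1$. The vectors $\operatorname{Re}(e^{i\theta}z)$ have norm at least $\tau$, and they cover all directions of a modal plane. Hence $H(z)\ge\mu\tau$.

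Write $a=(a_1,a_2)$ and $b=(b_1,b_2)$. The real part of $q\wedge\lambda q=0$ reads $a_1\wedge a_2=b_1\wedge b_2$. The singular values $s_1\ge s_2$ of the operator $\mathbb R^2\to X$ with columns $a_1,a_2$ therefore satisfy

$$s_1^2+s_2^2=1,\qquad s_1s_2=|b_1\wedge b_2|\le\tau^2/2.$$

By the singular value decomposition, $a$ is at distance $s_2$ from a vector of norm $s_1$ on a modal ray. So

$$H(z)\ge h(a)\ge\mu s_1-s_2\ge(\mu-\tau^2)/\sqrt2.$$

Use this bound when $\tau^2\le\mu/2$, and the bound $H(z)\ge\mu\tau$ otherwise. □

**Lemma 5.3.** *For each mode $E$ there is an uncontrollable $G_E\in\mathscr F(X)$ with $\delta(F,G_E)\le\mu_F(E)$.*

*Proof.* Write $\mu_F(E)=\sin\vartheta$ with $0\le\vartheta\le\pi/2$. If $\vartheta=\pi/2$, take $\operatorname{gr}G_E=\{0\}$.

Otherwise, we construct a closed convex cone $K'=\operatorname{gr}G_E$ with two properties. First, $h_{G_E}$ vanishes on $E$, so that $G_E$ is uncontrollable by Lemma 5.2 and Theorem 4.2. Second, every nonzero vector of either cone $K,K'$ makes an angle at most $\vartheta$ with some nonzero vector of the other. Projecting onto the corresponding rays then gives $\delta(F,G_E)\le\sin\vartheta$.

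Suppose $E=\mathbb R_+z$ with $|z|=1$. The vector $\nu=z^\sharp-\Pi_Kz^\sharp$ is nonzero, lies in the polar cone of $K$, and makes the angle $\vartheta$ with $z^\sharp$. Let $O$ be the planar rotation through $\vartheta$ that takes $\nu/|\nu|$ to $z^\sharp$, extended by the identity. Put

$$K'=O(K).\tag{5.1}$$

No vector is turned by more than $\vartheta$, and $\langle z^\sharp,Ow\rangle=\langle\nu,w\rangle/|\nu|\le0$ for $w\in K$.

Suppose $E$ is a plane. Let $P$ be the orthogonal projection onto $E^\sharp$, and put

$$K'=(I-P)K.\tag{5.2}$$

For $w\in K$ we have

$$|Pw|=\max_{z\in E,\,|z|=1}\langle z^\sharp,w\rangle\le|w|\sin\vartheta.$$

This gives the angle condition. It also gives $|(I-P)w|\ge|w|\cos\vartheta$, which implies that $K'$ is closed, since $P$ has finite rank. Finally, $K'$ is orthogonal to $E^\sharp$. □

**Theorem 5.4.** *For every closed convex process $F$ on a real Hilbert space,*

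$$\rho(F)=\inf_{E\text{ a mode}}\ \max_{z\in E,\ |z|=1}|\Pi_{\operatorname{gr}F}\,z^\sharp|,\tag{5.3}$$

*and $\frac13\rho(F)^{3/2}\le\sigma(F)\le\rho(F)$. In finite dimension the infimum is attained at some mode $E$, and the process $G_E$ of Lemma 5.3 is a nearest uncontrollable process.*

*Proof.* Lemma 5.3 gives $\rho(F)\le\mu(F)$. If $G$ is uncontrollable, then $\sigma(G)=0$ by Theorem 4.2, and so $\mu(G)=0$ by Lemma 5.2. Since $\mu$ is 1-Lipschitz for $\delta$, it follows that $\mu(F)\le\delta(F,G)$. This proves (5.3), and Lemma 5.2 gives the two inequalities.

In finite dimension, the unit generators of modal rays form a compact set. So consider a minimizing sequence of modal planes. Along a subsequence, the planes converge to a plane $E$, and their normalized generators converge to some $z=(\alpha_1q,\alpha_2q)\neq0$ with complex $\alpha_1,\alpha_2,q$. Then $h\le\mu(F)|\cdot|$ on $E$, and $E$ contains $\operatorname{Re}z$ and $\operatorname{Im}z$.

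If $\alpha_1\ne0$ and $\alpha_2/\alpha_1\notin\mathbb R$, then $E$ is a mode. Otherwise $\alpha_1,\alpha_2$ may be taken real, and $\operatorname{Re}z$ or $\operatorname{Im}z$ generates a modal ray in $E$. □

**Example 5.5.** Consider the oscillator with a one-sided force, $\dot x_1=x_2$, $\dot x_2\ge-x_1$. Here $h$ is the distance to the half-plane formed by the pairs $q=(a,-b)$, $r=(-b,-a)$ with $b\ge0$. Every plane contains a unit vector at distance $1$ from this half-plane. The nonzero matrices $[q\mid r]$ above have two equal singular values, so their least angle with a matrix of rank one is $\pi/4$. Hence $\rho(F)=1/\sqrt2$.

## 6. NONCONVEX PERTURBATIONS

From now on $X=\mathbb R^n$ is Euclidean and $s=2$. Consider the system

$$\dot x=Ax+Bu+g(t,x,u),\qquad(x,u)\in K,\tag{6.1}$$

where $K\subset\mathbb R^n\times\mathbb R^m$ is a closed convex cone and the controls are square integrable. A *perturbation of gain $\varepsilon$* is a map $g:[0,\infty)\times K\to\mathbb R^n$, measurable in $t$ and continuous in $w=(x,u)$, such that $|g(t,w)|\le\varepsilon|w|$. The system is *controllable on $[0,T]$* if any two states can be joined by a solution on that interval.

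With $A=0$, $B=I$, and $K=\operatorname{gr}F$, the system becomes

$$\dot x\in\{v+g(t,x,v)\mid v\in F(x)\}.\tag{6.2}$$

Neither the graph nor the values of the right-hand side need be convex. Let $\rho_{\rm nc}(F)$ be the infimum of the gains of those perturbations for which (6.2) is controllable on no interval $[0,T]$.

For (6.1) we put

$$h(q,r)=|\Pi_K(r+A^Tq,B^Tq)|,$$

which equals $h_F$ in the case of (6.2).

### 6.1. The Nonconvex Radius

The next proof uses the monotonicity method of Leray and Lions [12] to obtain strong convergence of the controls.

**Lemma 6.1.** *If* (3.6) *holds for some $T$, $\Gamma$, and $\varepsilon$, then* (6.1) *is controllable on $[0,T]$ for every perturbation of gain $\varepsilon$.*

*Proof.* Given $(q,r)$, put $\zeta=(r+A^Tq,B^Tq)$. Let $w(q,r)=(x(q,r),u(q,r))$ be the maximizer over $K$ of

$$\langle\zeta,w\rangle-\varepsilon|q||w|-\tfrac12|w|^2.$$

It is the vector of length $h_\varepsilon(q,r)$ in the direction of $\Pi_K\zeta$. Thus $w$ is Lipschitz in $(q,r)$, and $\langle\zeta,w\rangle=|w|^2+\varepsilon|q||w|$. For fixed $q$ it is a proximal map of $\zeta$, hence firmly nonexpansive:

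$$|w(q,r)-w(q,r')|^2\le\langle x(q,r)-x(q,r'),r-r'\rangle.\tag{6.3}$$

Fix $\xi_0,\xi_1\in\mathbb R^n$. For $p,\varphi\in H^1(0,T;\mathbb R^n)$, write $w=(x,u)=w(p,\dot p)$ and

$$\mathcal B(p,\varphi)=\int_0^T\big[\langle x,\dot\varphi\rangle+\langle Ax+Bu+g(t,w),\varphi\rangle\big]dt-\langle\xi_1,\varphi(T)\rangle+\langle\xi_0,\varphi(0)\rangle.$$

If $\mathcal B(p,\cdot)=0$, then $x$ belongs to $H^1$, solves (6.1), and goes from $\xi_0$ to $\xi_1$. It therefore suffices to find such a $p$. By (3.6), $\max|p|+\|\dot p\|\le\Gamma\|w\|$, and consequently

$$\mathcal B(p,p)\ge\|w\|^2-\Gamma(|\xi_0|+|\xi_1|)\|w\|.$$

This is positive outside a bounded subset of $H^1$.

Choose increasing finite-dimensional subspaces $Z_j$ with dense union in $H^1$. Brouwer's theorem gives a bounded sequence $p_j\in Z_j$ such that $\mathcal B(p_j,\cdot)=0$ on $Z_j$. Along a subsequence, $p_j\to p$ uniformly and weakly in $H^1$.

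Put $w_j=(x_j,u_j)=w(p_j,\dot p_j)$, and choose $\varphi_j\in Z_j$ converging strongly to $p$. From $\mathcal B(p_j,p_j-\varphi_j)=0$ we get $\int\langle x_j,\dot p_j-\dot p\rangle\,dt\to0$. Also $w(p_j,\dot p)\to w(p,\dot p)$ in $L^2$. Hence, by (6.3),

$$\|w_j-w(p_j,\dot p)\|^2\le\int_0^T\langle x_j-x(p_j,\dot p),\dot p_j-\dot p\rangle\,dt\to0.$$

So $w_j\to w(p,\dot p)$ in $L^2$. The substitution operator defined by $g$ is continuous in $L^2$, and passing to the limit gives $\mathcal B(p,\cdot)=0$. □

**Theorem 6.2.** *Let $F\in\mathscr F(\mathbb R^n)$ be strict, and put $M=(1+\|F\|^2)^{1/2}$. Then $\rho_{\rm nc}(F)$ is the infimum of the numbers $\varepsilon\ge0$ for which*

$$h(p,\dot p)\le\varepsilon|p|\quad\text{a.e.}\tag{6.4}$$

*is satisfied by some nonzero arc on $[0,\infty)$. Moreover, with an absolute constant $c>0$,*

$$\frac{c}{\sqrt M}\,\sigma(F)^{5/2}\le\rho_{\rm nc}(F)\le4M\rho(F).\tag{6.5}$$

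*Proof.* Let $p$ be a nonzero solution of (6.4) on $[0,\infty)$. By (2.5), $|\dot p|\le M(1+\varepsilon)|p|$, so $p$ never vanishes. For the perturbation $g(t,w)=-\varepsilon|w|p(t)/|p(t)|$, every solution of (6.2) satisfies

$$\frac d{dt}\langle p,x\rangle\le\big(h(p,\dot p)-\varepsilon|p|\big)|w|\le0.$$

Hence $p(T)$ cannot be reached from $0$ at time $T$, and $\rho_{\rm nc}(F)\le\varepsilon$.

Conversely, suppose that (6.4) has no nonzero solution on $[0,\infty)$. Since $h_\varepsilon$ is Lipschitz and is convex in its second argument, $p\mapsto\|h_\varepsilon(p,\dot p)\|$ is weakly sequentially lower semicontinuous on each $H^1(0,T)$. Solutions normalized by $|p(0)|=1$ obey the growth bound above. By the Arzelà–Ascoli theorem, there is therefore some interval $[0,T]$ carrying no nonzero solution.

We claim that (3.6) holds on this interval for some $\Gamma$. If not, there are arcs with $\max|p_j|+\|\dot p_j\|=1$ and $\|h_\varepsilon(p_j,\dot p_j)\|\to0$. Every weak limit solves (6.4), so $p_j\to0$ uniformly. Then (2.5) gives $\|\dot p_j\|\to0$, a contradiction. Lemma 6.1 now shows that $\rho_{\rm nc}(F)\ge\varepsilon$, which proves the first assertion.

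The lower bound in (6.5) is trivial if $\sigma(F)=0$. Otherwise it follows from Proposition 3.1, Lemma 3.2, and Lemma 6.1.

For the upper bound, let $E$ be a mode and $\mu=\mu_F(E)$. If $\mu>1/(2M)$, a constant arc solves (6.4) with $\varepsilon=4M\mu$. Otherwise (2.5) shows that $E$ is not a ray $\mathbb R_+(0,r)$. So $E$ contains the values of $(p,\dot p)$ for some nonzero arc $p(t)=\operatorname{Re}(e^{\lambda t}q)$. By (2.5),

$$h(p,\dot p)\le\mu(|p|+|\dot p|)\le2M\mu|p|+\tfrac12h(p,\dot p).$$

Thus (6.4) again holds with $\varepsilon=4M\mu$. Theorem 5.4 completes the proof. □

### 6.2. Optimality of the Exponent

**Example 6.3.** Let $N\ge1$, and write the state as $x=(y,\xi,\eta)\in(\mathbb R^2)^N\times\mathbb R\times\mathbb R$. Let $J$ be block diagonal, its $j$th block being the generator of the planar rotation with angular speed $1+j/N$. Define

$$F_N(y,\xi,\eta)=\Big\{\big(Jy+u,\ \eta/N+u_0,\ u_*\big)\ \Big|\ N\sum_{j=1}^N|u_j|\le u_0,\ u_*\in\mathbb R\Big\}.$$

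This is a closed convex process with $\|F_N\|\le2$. We claim that, for an absolute constant $c>0$,

$$c/N\le\sigma(F_N)\le1/N,\qquad\rho_{\rm nc}(F_N)\le N^{-5/2}.\tag{6.6}$$

For $q=(P,a,b)$ and $r=(P',a',b')$, the expression $\langle q,v\rangle+\langle r,x\rangle$ equals

$$\langle P'-JP,y\rangle+a'\xi+(b'+a/N)\eta+bu_*+au_0+\langle P,u\rangle\tag{6.7}$$

on the graph. The choice $q=(0,-1,0)$, $r=0$ gives $\sigma(F_N)\le1/N$. Testing (6.7) separately with $y$, $\xi$, $\eta$, $u_*$, and $(u_0,u_j)$ gives

$$3h(q,r)\ge\max\Big\{|P'-JP|,\ |a'|,\ |b'+a/N|,\ |b|,\ a+\max_j|P_j|/N\Big\}.$$

Let $R=3h(q,\lambda q)$ in the real test (2.2), and $R=3H(q,\lambda q)$ in the complex test (2.3). In both cases,

$$\max\{|(\lambda I-J)P|,\ |\lambda a|,\ |\lambda b+a/N|,\ |b|\}\le R,\qquad\max_j|P_j|\le N(R+|a|).$$

If $|\lambda|\ge6$, then (2.5) with $M=3$ gives $|(q,\lambda q)|\le3R$. So let $|\lambda|\le6$, whence $|b|\le R$ and $|a|\le7NR$.

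The matrix $J$ is normal, with eigenvalues $\pm i(1+j/N)$. If $|\lambda|\le1/2$, it follows that $|P|\le CR$. If $|\lambda|>1/2$, then $|a|\le2R$, and each block satisfies $|P_j|\le3NR$. All blocks but at most one have their eigenvalues at distance at least $1/(2N)$ from $\lambda$, and these blocks together contribute at most $CNR$ to $|P|$. In every case $|(q,\lambda q)|\le CNR$, so $\sigma(F_N)\ge c/N$.

Now let $P(t)=e^{tJ}P^0$, where each block of $P^0$ is a unit vector. Put

$$p(t)=(P(t),-1/N,0),\qquad g(t,x,v)=(N^{-3}\eta P(t),0,0).$$

As $|P(t)|^2=N$, the perturbation has gain $N^{-5/2}$. By (6.7), the solutions of (6.2) satisfy

$$\frac d{dt}\langle p,x\rangle=-\frac\eta{N^2}-\frac{u_0}N+\langle P,u\rangle+\frac\eta{N^2}\le0.$$

The state $(0,-1,0)$ is therefore never reached from the origin. This proves (6.6).

Thus $5/2$ cannot be replaced in (6.5) by a smaller exponent, even with a constant that depends on a bound for $\|F\|$. Note also that $\rho(F_N)\ge c/N$. A linear periodic perturbation can therefore destroy controllability while being far smaller than the distance to any uncontrollable convex process.

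### 6.3. The Case of Linear Systems

For unconstrained linear systems, the spectral margin carries over to nonlinear perturbations with no loss. Consider Eising's distance to uncontrollability [5],

$$d(A,B)=\min_{\lambda\in\mathbb C}s_{\min}[A-\lambda I\mid B],$$

where $s_{\min}$ is the smallest singular value.

**Corollary 6.4.** *Let $A,B$ be real or complex matrices, and let $K$ be the whole space of pairs $(x,u)$. For each $\varepsilon<d(A,B)$ there is $T$ such that* (6.1) *is controllable on $[0,T]$ for all perturbations of gain $\varepsilon$. For complex systems, the conclusion fails at $\varepsilon=d(A,B)$.*

*Proof.* A complex system is regarded as a real one, with the Euclidean norm. Then $h(q,r)^2=|r+A^*q|^2+|B^*q|^2$, and Plancherel's theorem gives (3.1) with $\beta=d(A,B)$. Apply Lemma 3.2 with $M=1+\|A\|+\|B\|$, and then Lemma 6.1. For the last assertion, recall from [5] that some complex perturbation of $[A\mid B]$ with spectral norm $d(A,B)$ makes the pair uncontrollable. □

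**Remark 6.5.** Persistence of linear controllability under bounded or sufficiently small nonlinear terms goes back to Lukes [13]. Corollary 6.4 identifies the admissible gain. It is a counterpart, for controllability, of the results of Hinrichsen and Pritchard [9] on the complex stability radius.

Two questions remain. Theorems 5.4 and 6.2 give $\rho_{\rm nc}(F)\ge cM^{-1/2}\rho(F)^{15/4}$, while Example 6.3 rules out exponents below $5/2$. We have not determined the best exponent in terms of $\rho(F)$. Also, the perturbation in Example 6.3 depends on time, and we do not know whether time-independent nonconvex perturbations obey a better bound than (6.5).
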